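# Variational Problems Governed by Differential Inclusions in Non-reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $X$ be a real Banach space with dual $X'$, and let $1\le p<\infty$. We write $X_w$ and $X_s$ for $X$ with the weak and the strong topology. Given a correspondence $\Gamma:[0,T]\times X\twoheadrightarrow X$ and a point $a\in X$, let $\Delta(a)$ be the set of those $x\in W^{1,p}([0,T],X)$ which satisfy

$$(*)\qquad \dot x(t)\in\Gamma(t,x(t))\ \text{ a.e.},\qquad x(0)=a.$$

An integrand $u:[0,T]\times X\times X\to(-\infty,+\infty]$ then determines the problem

$$(\sharp)\qquad \text{Minimize}_{x\in\Delta(a)}\ J(x)=\int_0^T u(t,x(t),\dot x(t))\,dt.$$

We ask two questions:

(i) Does $(*)$ have a solution?

(ii) Is the infimum in $(\sharp)$ attained?

Maruyama [19] treated both for a separable reflexive space and $p>1$. His $\Gamma$ is integrably bounded, has convex weakly compact values, and is measurable in $t$ and weak-weak upper hemi-continuous in $x$. For later work in reflexive spaces, see Benedetti, Malaguti and Taddei [5].

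Without reflexivity, a compactness hypothesis is needed. It is customarily expressed through De Blasi's measure [8] of a bounded set $B$,

$$\beta(B)=\inf\Big\{\sup_{x\in B}\operatorname{dist}(x,K)\ \Big|\ K\subset X\text{ weakly compact}\Big\}.$$

The natural hypothesis is an estimate at each instant separately,

$$\beta(\Gamma(t,B))\le\omega(t,\beta(B)),\tag{$K_\beta$}$$

where $\omega$ is a Kamke function, such as $k(t)r$ with $k$ integrable. To exploit it, one has to move $\beta$ under an integral sign. For norm compactness this is Heinz's inequality [12]. For $\beta$, Kunze and Schlüchtermann [17] proved it in strongly weakly compactly generated spaces, a class which contains neither $c_0$ nor $C[0,1]$. Common substitutes in other spaces are weak uniform continuity, or estimates of $\beta(\Gamma(I\times B))$ for whole sets $I$ of instants. Existence theorems under hypotheses on $\beta$ are due to Papageorgiou [20], Cichoń [7] and Benedetti–Väth [6], among others. The last two papers also allow an unbounded linear term, which we do not consider.

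We work with a second measure as well, the double-limit measure

$$\gamma(B)=\sup\big|\lim_m\lim_n\langle x'_m,x_n\rangle-\lim_n\lim_m\langle x'_m,x_n\rangle\big|.$$

The supremum runs over all sequences $x_n\in B$ and $\|x'_m\|\le1$ for which these limits exist. The measures $\beta$ and $\gamma$ are in general not equivalent [2], [3]. Let $(K_\gamma)$ be the estimate $(K_\beta)$ with $\gamma$ in place of $\beta$. Both estimates are automatic for bounded images in a reflexive space.

Suppose that $\Gamma$ has non-empty convex values, a weakly sequentially closed graph in $x$, measurable selections in $t$, and linear growth. Suppose that $u$ is measurable, weakly sequentially lower semi-continuous in $(x,v)$, convex in $v$, and has the lower compactness property. We prove the following.

**(A)** Under $(K_\gamma)$, both questions have a positive answer in **every** Banach space, for every $1\le p<\infty$ (Theorems 2 and 3).

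**(B)** Under $(K_\beta)$, the inclusion $(*)$ may have no solution in a non-separable space. This happens even for a bounded continuous single-valued field with $\omega(t,r)=r$ (Theorem 4 (a)).

**(C)** Under $(K_\beta)$, both questions always have a positive answer in separable spaces, or equivalently in weakly compactly generated spaces, **if and only if** every $\mathbf\Delta^1_2$ set of reals is Lebesgue measurable (Theorem 4 (b)). This form of the existence theorem is therefore independent of ZFC, if ZFC is consistent.

As far as we know, all three statements are new. An example in Section 6 satisfies $(K_\gamma)$ but violates $(K_\beta)$ for every Kamke function.

One point in [19] needs correction. Its Theorem 4, as printed, requires lower semi-continuity of $u(t,\cdot,\cdot)$ only on $X_w\times X_s$. Section 5 shows that this is insufficient even in $\ell^2$. We use sequential lower semi-continuity on $X_w\times X_w$, and (A) contains Maruyama's theorem so corrected.

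The results quoted in the proofs are stated as Facts 1–6 in the Appendix.

## 2 A Convergence Theorem without Reflexivity

Measurability of $X$-valued functions means strong measurability. The space $W^{1,p}=W^{1,p}([0,T],X)$ consists of the functions $x(t)=x(0)+\int_0^t\dot x$ with $\dot x\in L^p([0,T],X)$. It is isomorphic to $X\times L^p([0,T],X)$. We abbreviate $\gamma(\{x_n\mid n\ge1\})$ to $\gamma\{x_n\}$. By Fact 1,

$$|\gamma\{x_n\}-\gamma\{y_n\}|\le\gamma\{x_n-y_n\}.\tag{1}$$

**DEFINITION.** A function $\omega:[0,T]\times[0,\infty)\to[0,\infty)$ is a **Kamke function** if

- it is measurable in $t$ and continuous in $r$, with $\omega(t,0)=0$, and
- $m\equiv0$ is the only absolutely continuous $m:[0,T]\to[0,\infty)$ with $m(0)=0$ and $\dot m(t)\le\omega(t,m(t))$ a.e.

**THEOREM 1.** Let $X$ be any Banach space, and let $\{x_n\}\subset W^{1,p}$ satisfy:

(i) $\{x_n(0)\}$ is relatively weakly compact;

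(ii) $\|\dot x_n(t)\|\le\psi(t)$ a.e., for some $\psi\in L^p$;

(iii) $\gamma\{\dot x_n(t)\}\le\omega(t,\gamma\{x_n(t)\})$ a.e., for some Kamke function $\omega$.

Then there are a subsequence $\{z_n\}$ and $x^*\in W^{1,p}$ such that

(a) $z_n\to x^*$ in $X_w$, uniformly on $[0,T]$, and

(b) $\dot z_n\to\dot x^*$ weakly in $L^p([0,T],X)$.

In particular, $z_n\to x^*$ weakly in $W^{1,p}$.

The proof rests on a Heinz inequality for $\gamma$ with constant one. A related estimate, for weak precompactness, is due to Rodríguez [21].

**LEMMA 1.** Let $f_n:[0,T]\to X$ be measurable, and let $\psi,b\in L^1$. If $\|f_n(t)\|\le\psi(t)$ and $\gamma\{f_n(t)\}\le b(t)$ a.e., then

$$\gamma\Big\{\int_0^Tf_n\,dt\Big\}\le\int_0^Tb\,dt.$$

*Proof.* By the Hahn–Banach theorem, $\gamma(B)$ is unchanged when it is computed in a closed subspace containing $B$. So we may take $X$ separable. We may also take $\psi>0$.

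Any sequence chosen from the $f_n$ satisfies the same hypotheses, and the signs of the functionals may be reversed. Hence it suffices to put $x_n=\int f_n$ and to show that

$$d:=\lim_m\lim_n\langle x'_m,x_n\rangle-\lim_n\lim_m\langle x'_m,x_n\rangle\le\int b$$

whenever $\|x'_m\|\le1$ and the limits exist. Passing to a subsequence, assume that $x'_m\to x'_0$ weak*.

The functions $t\mapsto\big(2^{-m}\langle x'_m,f_n(t)\rangle/\psi(t)\big)_{m\ge0}$ form a bounded sequence in the Hilbert space $L^2([0,T],\ell^2)$. By Mazur's theorem, there are $g_n\in\operatorname{co}\{f_k\mid k\ge n\}$ such that

$$h_m(t)=\lim_n\langle x'_m,g_n(t)\rangle$$

exists for a.e. $t$ and all $m\ge0$. We have $|h_m|\le\psi$, and dominated convergence gives $\int h_m=\lim_n\langle x'_m,x_n\rangle$ for all $m\ge0$. By Fatou's lemma,

$$d=\lim_m\int(h_m-h_0)\le\int\limsup_m\,(h_m-h_0).$$

Fix a non-exceptional $t$, and let $m$ run through a subsequence which realizes the upper limit at $t$. That upper limit then equals

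$$\lim_m\lim_n\langle x'_m,g_n(t)\rangle-\lim_n\lim_m\langle x'_m,g_n(t)\rangle.$$

By Fact 2, this is at most $\gamma(\operatorname{co}\{f_n(t)\})=\gamma\{f_n(t)\}\le b(t)$. □

*Proof of Theorem 1.* Put $m(t)=\gamma\{x_n(t)\}$, so that $m(0)=0$. For $s<t$, (1) gives

$$|m(t)-m(s)|\le\gamma\Big\{\int_s^t\dot x_n\Big\}\le2\int_s^t\psi.$$

Thus $m$ is absolutely continuous, and $b(t)=\min\{2\psi(t),\omega(t,m(t))\}$ is integrable. Lemma 1, applied to $1_{[s,t]}\dot x_n$, improves the bound to $\int_s^tb$. Hence $\dot m\le\omega(t,m)$ a.e., and $m\equiv0$. By (iii), $\{\dot x_n(t)\}$ is relatively weakly compact for a.e. $t$.

By Fact 3 and the Eberlein–Šmulian theorem, there is a subsequence with $z_n(0)\to a$ weakly in $X$ and $\dot z_n\to v$ weakly in $L^1([0,T],X)$. Every subsequence of $\{\dot z_n\}$ has convex combinations which converge to $v$ a.e., and hence in $L^p$ by (ii). So no subsequence can be strictly separated from $v$ by a continuous linear functional on $L^p([0,T],X)$. This proves (b) for $x^*(t)=a+\int_0^tv$.

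It follows that $z_n(t)\to x^*(t)$ weakly for each $t$. Equicontinuity then gives (a). □

## 3 Differential Inclusions (1): Assumptions and Lemmas

In Sections 3–5, $X$ is an arbitrary real Banach space.

**Assumption 1.** Each set $\Gamma(t,x)$ is non-empty and convex.

**Assumption 2.** For a.e. $t$, the graph of $\Gamma(t,\cdot)$ is sequentially closed in $X_w\times X_w$.

**Assumption 3.** For each $x$, the correspondence $\Gamma(\cdot,x)$ has a measurable selection.

**Assumption 4.** There is $\psi\in L^p$ such that, for a.e. $t$, we have $\|v\|\le\psi(t)(1+\|x\|)$ for all $x\in X$ and $v\in\Gamma(t,x)$.

**Assumption 5.** For each $R\in\mathbb N$ there is a Kamke function $\omega_R$ such that, for a.e. $t$,

$$\gamma(\Gamma(t,B))\le\omega_R(t,\gamma(B))\quad\text{for all countable }B\subset\{x\mid\|x\|\le R\}.$$

The assumptions of [19] imply these. Indeed, upper hemi-continuity with weakly compact values gives Assumption 2. The measurable selection theorem gives Assumption 3. In a reflexive space $\gamma\equiv0$.

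Call $t$ **regular** if it lies outside all the null sets of Assumptions 2, 4 and 5. The next lemma is a form of the familiar lower closure argument (cf. Ioffe [13], Balder [4]).

**LEMMA 2.** Suppose that Assumptions 1–5 hold and that $t$ is regular. Let $g:X\times X\to(-\infty,+\infty]$ be sequentially lower semi-continuous on $X_w\times X_w$ and convex in its second variable. Let $x_n\to x$ weakly, $v_n\in\Gamma(t,x_n)$ and $g(x_n,v_n)\le r_n\in\mathbb R$. Suppose that

$$(\bar v_j,\bar r_j)\in\operatorname{co}\{(v_n,r_n)\mid n\ge j\},\qquad\|\bar v_j-v\|\to0,\qquad r:=\liminf_j\bar r_j<+\infty.$$

Then $v\in\Gamma(t,x)$ and $g(x,v)\le r$.

*Proof.* Let $\phi=g(x,\cdot)$ on $\Gamma(t,x)$ and $\phi=+\infty$ elsewhere. This function is convex, lower semi-continuous and never $-\infty$. So it is the supremum of its continuous affine minorants. Let $l$ be one of them.

By Assumption 5, $\{v_n\}$ is relatively weakly compact. Every subsequence therefore has a further subsequence along which $v_n\to w$ weakly, and $w\in\Gamma(t,x)$ by Assumption 2. Along it,

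$$\liminf r_n\ge g(x,w)\ge l(w)=\lim l(v_n).$$

Hence $\liminf_n(r_n-l(v_n))\ge0$ for the whole sequence. This inequality passes to the convex combinations, so $l(v)\le r$. Taking the supremum over $l$ gives $\phi(v)\le r<+\infty$. □

**LEMMA 3.** Suppose that Assumptions 1–5 hold and that $A\subset X$ is weakly compact. Let $\theta_n:[0,T]\to[0,T]$ satisfy $t-T/n\le\theta_n(t)\le t$. Let $x_n\in W^{1,p}$ satisfy

$$x_n(0)\in A,\qquad\dot x_n(t)\in\Gamma(t,x_n(\theta_n(t)))\ \text{ a.e.}$$

Then a subsequence converges weakly in $W^{1,p}$ to an element of $\Delta(A)=\bigcup_{a\in A}\Delta(a)$.

*Proof.* Gronwall's inequality, applied to $1+\max_{s\le t}\|x_n(s)\|$, gives $R\in\mathbb N$ with $\|x_n(t)\|\le R$ for all $n$ and $t$. So $\|\dot x_n\|\le(1+R)\psi$ a.e., and $\|x_n(\theta_n(t))-x_n(t)\|\to0$ for each $t$. By (1),

$$\gamma\{x_n(\theta_n(t))\}=\gamma\{x_n(t)\}.$$

Assumption 5 now shows that Theorem 1 applies with $\omega_R$. Pass to the resulting subsequence, and call its limit $x^*$. Then $x^*(0)\in A$, and $x_n(\theta_n(t))\to x^*(t)$ weakly for each $t$.

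By Mazur's theorem, some $\bar v_j\in\operatorname{co}\{\dot x_n\mid n\ge j\}$ converge to $\dot x^*$ a.e. Lemma 2, with $g=0$ and $r_n=0$, yields $\dot x^*(t)\in\Gamma(t,x^*(t))$ a.e. □

## 4 Differential Inclusions (2): Existence of Solutions

**THEOREM 2.** Let $X$ be any Banach space, let $1\le p<\infty$, and suppose that Assumptions 1–5 hold.

(i) $\Delta(a)\ne\emptyset$ for every $a\in X$.

(ii) If $A\subset X$ is weakly compact, then $\Delta(A)$ is weakly compact in $W^{1,p}$. Moreover, $\Delta:A\twoheadrightarrow W^{1,p}$ is compact-valued and upper hemi-continuous for the weak topologies.

*Proof.* (i) We use Euler's scheme. Fix $n$, and put $t_i=iT/n$ and $x_n(0)=a$. Once $x_n(t_i)$ is known, take a measurable selection $v_i$ of $\Gamma(\cdot,x_n(t_i))$. It belongs to $L^p$ by Assumption 4. For $t_i<t\le t_{i+1}$ put

$$x_n(t)=x_n(t_i)+\int_{t_i}^tv_i,\qquad\theta_n(t)=t_i,$$

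and let $\theta_n(0)=0$. Lemma 3 with $A=\{a\}$ produces a solution.

(ii) Lemma 3 with $\theta_n(t)=t$ shows that $\Delta(A)$ is weakly sequentially compact, and hence weakly compact. The graph of $\Delta$ over $A$ is the image of $\Delta(A)$ under the weakly continuous map $x\mapsto(x(0),x)$. So the graph is compact, which gives the remaining assertions. □

The single-valued case extends Szép's theorem [22].

**COROLLARY 1.** Let $f:[0,T]\times X\to X$ be measurable in $t$ and weakly sequentially continuous in $x$. Suppose that there is $k\in L^1$ such that, for a.e. $t$,

$$\|f(t,x)\|\le k(t)(1+\|x\|),\qquad\gamma(f(t,B))\le k(t)\gamma(B)$$

for all $x$ and all bounded $B$. Then $\dot x=f(t,x)$, $x(0)=a$ has a solution in $W^{1,1}$ for every $a\in X$.

**Example.** Let $X=C(\mathbb R/\mathbb Z)$, let $\varphi:\mathbb R\to\mathbb R$ be 1-Lipschitz, and let $K\subset X$ be non-empty, convex and weakly compact. Put

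$$\Gamma(t,x)=\varphi(x(\cdot+t))+K.$$

Assumptions 1–4 hold, since a sequence in $X$ converges weakly exactly when it is bounded and converges pointwise. Define $\gamma_0$ like $\gamma$, but with point evaluations as the only functionals. Then $\gamma_0(\Gamma(t,B))\le\gamma_0(B)$. Angosto and Cascales [2] proved that $\gamma_0\le\gamma\le2\gamma_0$. So Assumption 5 holds with $\omega_R(t,r)=2r$.

## 5 The Variational Problem

We first show why the velocity variable must carry the weak topology.

**Counter-Example.** Let $X=\ell^2$, with closed unit ball $B_1$ and unit vectors $e_n$. Take $T=1$, $a=0$ and $\Gamma\equiv B_1$. Define an operator $D$ by $De_n=(1-1/n)e_n$, and put

$$u(t,x,v)=1-\langle Dx,v\rangle\ \text{ for }(x,v)\in B_1\times B_1,\qquad u=+\infty\ \text{ otherwise}.$$

This integrand is Borel, convex in $v$, and lower semi-continuous on $X_w\times X_s$. It is non-negative, so it has the lower compactness property. For $x\in\Delta(0)$,

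$$J(x)=1-\tfrac12\langle Dx(1),x(1)\rangle>\tfrac12,$$

whereas $J(x_n)\to\frac12$ for $x_n(t)=te_n$. So $(\sharp)$ has no solution.

We set $J(x)=+\infty$ when the positive part of the integrand is not integrable. The following is Ioffe's condition [13], required only along solutions.

**DEFINITION.** The integrand $u$ has the **lower compactness property on** $\Delta(A)$ if the negative parts $u^-(\cdot,x_n,\dot x_n)$ are uniformly integrable for every weakly convergent sequence $\{x_n\}\subset\Delta(A)$ with $\sup_nJ(x_n)<+\infty$.

Applied to constant sequences, this property shows that $J>-\infty$ on $\Delta(A)$.

**THEOREM 3.** Let $X$ be any Banach space, let $1\le p<\infty$, and suppose that Assumptions 1–5 hold. Let $A\subset X$ be non-empty and weakly compact. Suppose that

(i) $u(\cdot,x(\cdot),\dot x(\cdot))$ is measurable for every $x\in\Delta(A)$;

(ii) for a.e. $t$, the function $u(t,\cdot,\cdot)$ is sequentially lower semi-continuous on $X_w\times X_w$ and convex in its last variable;

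(iii) $u$ has the lower compactness property on $\Delta(A)$.

Then the minimizers of $J$ on $\Delta(A)$ form a non-empty weakly compact subset of $W^{1,p}$. In particular, for $A=\{a\}$, the problem $(\sharp)$ has a solution.

*Proof.* By Theorem 2, it suffices to show that $J$ is weakly sequentially lower semi-continuous on $\Delta(A)$. Let $x_n\to x$ weakly in $\Delta(A)$. We may assume that $\sup_nJ(x_n)<+\infty$ and that $J(x_n)\to c$. By (iii), $c$ is finite.

Fix $\varepsilon>0$. By (iii) there is a constant $k$ such that the functions

$$r_n(t)=\max\{u(t,x_n(t),\dot x_n(t)),-k\}$$

satisfy $\int r_n\le J(x_n)+\varepsilon$ for all $n$. Choose $\bar v_j\in\operatorname{co}\{\dot x_n\mid n\ge j\}$ converging to $\dot x$ a.e. Form $\bar r_j$ from the $r_n$ with the same coefficients.

By Fatou's lemma, $r=\liminf_j\bar r_j$ satisfies $\int r\le c+\varepsilon$. In particular, $r$ is finite a.e. Since $x_n(t)\to x(t)$ weakly, Lemma 2 gives $u(t,x(t),\dot x(t))\le r(t)$ a.e. Hence $J(x)\le c+\varepsilon$. □

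## 6 The Problem under De Blasi's Measure

We now decide whether $\beta$ can replace $\gamma$. Consider the statement

**(M)** Every $\mathbf\Delta^1_2$ subset of $\mathbb R$ is Lebesgue measurable.

It is independent of ZFC (Fact 6).

**DEFINITION.** A **singular field** on $X$ is a continuous map $f:[0,1]\times X_w\to X_s$ such that

- $\|f\|\le1$,
- $\beta(f(t,B))\le\beta(B)$ for all $t$ and all bounded $B$, and
- $\dot x=f(t,x)$, $x(0)=0$ has no solution in $W^{1,1}([0,T_0],X)$ for any $T_0\in(0,1]$.

**THEOREM 4.** (a) There is a non-separable Banach space which carries a singular field.

(b) The following statements are equivalent.

(i) (M) holds.

(ii) Lemma 1, with $\beta$ in place of $\gamma$, holds in every weakly compactly generated space.

(iii) Theorems 1–3, with $\beta$ in place of $\gamma$ in their hypotheses, hold in every weakly compactly generated space.

(iv) No separable Banach space carries a singular field.

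We construct both the non-separable and the separable singular field from one lemma. Let $C=\{0,1\}^{\mathbb N}$, with the fair-coin measure $\lambda$. Let $L_n=\{0,1\}^n$, and write $c|n\in L_n$ for the initial segment of $c\in C$. The unit vectors of $\ell^1(L_n)$ are denoted by $e_\sigma$. For $z\in\ell^1(L_n)$ put

$$o_n(z)=\sum_{\sigma\in L_n}\min\{|z_\sigma|,2^{-n}\}.$$

This is the overlap of $|z|$ with the uniform distribution. The function $o_n$ is subadditive and 1-Lipschitz, and $o_n(z)\le\|z\|_1$.

**DEFINITION.** A **branching system** is a Banach space $V$ together with linear operators $S_n:V\to\ell^1(L_n)$ of norm at most one, such that:

(S1) for each $c\in C$ there is a weakly null sequence $\{v_n^c\}$ in the unit ball of $V$ with $S_nv_n^c=e_{c|n}$ and $S_kv_n^c=0$ for $k\ne n$;

(S2) $\sup_{v\in K}o_n(S_nv)\to0$ for every weakly compact $K\subset V$.

The next proof uses two known devices. Sums of spaces with increasingly distorted norms occur in the comparison of measures of weak non-compactness [3]. Successive components acting on time intervals which accumulate at zero occur in counter-examples to Peano's theorem (cf. [11]).

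**LEMMA 4.** If $(V,\{S_n\})$ is a branching system, then some Banach space $X$ carries a singular field. This $X$ is separable if and only if $V$ is.

*Proof.* 1° *A family of curves.* Let $Y$ be the $\ell^1$-sum of the spaces $\ell^1(L_n)$, with elements $y=(y_n)$. By Schur's theorem, its weakly compact sets are norm compact.

Take a symmetric Cantor set $F\subset(0,1)$ of measure $1/2$. Its natural homeomorphism $t\mapsto c(t)$ onto $C$ carries Lebesgue measure to $\lambda/2$. Define a continuous $G_n:[0,1]\to\ell^1(L_n)\subset Y$ by

$$G_n(t)=e_{c(t)|n}\ \text{ on }F,\qquad G_n(0)=G_n(1)=0,$$

with affine interpolation on the remaining intervals. For each $t$,

$$G_n(t)=\alpha e_{c|n}+\alpha'e_{c'|n},\qquad\alpha,\alpha'\ge0,\quad\alpha+\alpha'\le1,\tag{2}$$

where $\alpha,\alpha',c,c'$ do not depend on $n$.

For $s=n+\theta$ with $n\ge1$ and $0\le\theta\le1$, put

$$G(t,s)=(1-\theta)G_n(t)+\theta G_{n+1}(t),\qquad z(s)=\int_0^1G(t,s)\,dt.$$

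All coordinates of $z(s)$ are non-negative. If $k$ is an integer nearest to $s$, then every coordinate indexed by $L_k$ is at least $2^{-k-2}$.

2° *The spaces $E_\varepsilon$.* For $0<\varepsilon\le1$, let $E_\varepsilon$ be $Y\times V$ with the equivalent norm

$$\|(y,v)\|_\varepsilon=\max\Big\{\varepsilon\|y\|,\ \varepsilon\|v\|,\ \sup_n\|y_n+S_nv\|_1\Big\}.$$

Then $\|(G(t,s),0)\|_\varepsilon\le1$. By (2) and (S1), the point $(G_n(t),0)$ lies within $\varepsilon$ of $(0,\alpha v_n^c+\alpha'v_n^{c'})$. These points form a weakly null sequence, whose closed convex hull is weakly compact by Krein's theorem. So, in $E_\varepsilon$,

$$\beta(\{(G(t,s),0)\mid s\ge1\})\le\varepsilon\quad\text{for every }t.\tag{3}$$

3° *A function which detects $s$.* Put $q_n(y,v)=o_n(y_n+S_nv)$. Let $\tau_n(y)$ be the sum of all coordinates of $y_n,y_{n+1},\dots$. Both functions are weakly continuous, and $\tau_n\to0$ pointwise. Fix a continuous $h:\mathbb R\to[0,1]$ which equals $0$ on $(-\infty,1/8]$ and $1$ on $[1/4,\infty)$. Define

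$$\nu(y,v)=\sum_{n\ge1}n\,h\big(\min\{q_n(y,v),\tau_1(y),\dots,\tau_n(y)\}\big).$$

The weakly open sets $\{\tau_m<1/8\}$ cover the space, and on the $m$-th of them all terms with $n\ge m$ vanish. Hence $\nu$ is finite, non-negative and weakly continuous.

With $k$ as in 1°, the numbers $q_k,\tau_1,\dots,\tau_k$ are all at least $1/4$ at $(z(s),0)$. Therefore

$$\nu(z(s),0)\ge k>s-1.\tag{4}$$

By Schur's theorem and (S2), $q_n\to0$ uniformly on weakly compact sets. Each $q_n$ is 1-Lipschitz on $E_\varepsilon$. Thus $\limsup_n\sup_Bq_n\le\beta(B)$, and for every $\varepsilon$,

$$\nu\text{ is bounded on each bounded }B\subset E_\varepsilon\text{ with }\beta(B)<1/8.\tag{5}$$

4° *The field.* Put $\varepsilon_j=2^{-j-5}$. Let $X$ be the $\ell^1$-sum of the spaces $E_{\varepsilon_j}$, $j\ge1$, with elements $x=(x_j)$. Put $f(0,x)=0$. For $t\in I_j=[2^{-j},2^{1-j}]$, let all components of $f(t,x)$ vanish except the $j$-th, which is

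$$2^{-j}\Big(G\big(2^jt-1,\ 2+\nu(4^{j+1}x_{j+1})\big),\ 0\Big).$$

This vanishes at the endpoints of $I_j$, and $\|f(t,x)\|\le t$. So $f$ is well defined and continuous from $[0,1]\times X_w$ to $X_s$.

Let $t\in I_j$, and let $B\subset X$ be bounded. The coordinate projections have norm one, so they do not increase $\beta$. If $\beta(B)<4^{-j-1}/8$, then $\nu(4^{j+1}x_{j+1})$ is bounded on $B$ by (5). In that case $f(t,B)$ is bounded and finite-dimensional, so $\beta(f(t,B))=0$. Otherwise (3) gives

$$\beta(f(t,B))\le2^{-j}\varepsilon_j=4^{-j-1}/8\le\beta(B).$$

5° *Non-existence.* Suppose that $x$ is a solution on $[0,T_0]$, and consider the $j$ with $I_j\subset[0,T_0]$. The component $x_j$ is zero up to time $2^{-j}$, and equals a constant $\xi_j$ from time $2^{1-j}$ on. Put $\nu_j=\nu(4^j\xi_j)$. Since $x_{j+1}=\xi_{j+1}$ on $I_j$, integration over $I_j$ gives

$$4^j\xi_j=(z(2+\nu_{j+1}),0).$$

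By (4), $\nu_j>\nu_{j+1}+1$ for all large $j$. This is impossible for a sequence of non-negative real numbers. □

**LEMMA 5.** There is a branching system with $V$ non-separable.

*Proof.* Let $V$ be the $\ell^1$-sum of copies of $\ell^2$ indexed by $C$. For $v=(v(c))_{c\in C}$ put

$$S_nv=\sum_{c\in C}v(c)_n\,e_{c|n}.$$

Then $\|S_n\|\le1$, and the unit vectors of the $c$-th copy satisfy (S1).

Let $K$ be weakly compact and $\delta>0$. We claim that there is a finite $H\subset C$ with $\sum_{c\notin H}\|v(c)\|\le\delta$ for all $v\in K$. If not, there are disjoint finite sets $H_k$ and points $v^k\in K$ with $\sum_{c\in H_k}\|v^k(c)\|>\delta$. For $c\in H_k$, choose a norm-one functional $\phi_c$ which norms $v^k(c)$. Put $\phi_c=0$ for the other $c$. The bounded operator $v\mapsto(\phi_c(v(c)))_c$ then maps $K$ onto a non-compact subset of $\ell^1(C)$, contrary to Schur's theorem.

The claim gives $o_n(S_nv)\le|H|2^{-n}+\delta$ on $K$. This proves (S2). □

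For the separable system we use a space defined by an adequate family of sets, in the manner of Talagrand [23], and the approximation of analytic sets from Choquet's capacitability theorem. That weak convergence in separable spaces can encode sets of the second projective level is known; see Kurka [18].

**LEMMA 6.** If (M) fails, there is a branching system with $V$ separable.

*Proof.* 1° *A coanalytic set.* Let $Q$ be a non-measurable $\mathbf\Delta^1_2$ set, which we may take to be bounded. Remove a Borel measurable kernel of $Q$ from a Borel measurable hull of $Q$. What remains is a Borel set of finite positive measure, in which both $Q$ and its complement have inner measure zero. By Fact 5 (c), $C$ is therefore the union of two $\mathbf\Sigma^1_2$ sets $Q_0,Q_1$ of inner $\lambda$-measure zero.

Put $\Omega=C\times C$. Write $Q_i$ as the first projection of a coanalytic set $P_i\subset C\times\{d\in C\mid d_1=i\}$, and let $P=P_0\cup P_1$. A compact subset of $P$ splits into compact subsets of $P_0$ and $P_1$. Hence

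$$P\text{ projects onto }C,\text{ but every compact subset of }P\text{ has a }\lambda\text{-null projection.}\tag{6}$$

In particular, the analytic set $\Omega\setminus P$ is non-empty. Fix a continuous surjection $\pi:\mathbb N^{\mathbb N}\to\Omega\setminus P$.

2° *The space.* Identify $\Lambda_n=L_n\times L_n$ with the partition of $\Omega$ into cylinders of level $n$, and put $\Lambda=\bigcup_{n\ge1}\Lambda_n$. Let $U(\emptyset)=\Omega$. For $n_1<\dots<n_k$, let $U(\{n_1,\dots,n_k\})$ be the union of the cylinders of level $k$ which meet

$$\pi(\{\alpha\mid\alpha_i\le n_i\text{ for }i\le k\}).$$

For an arbitrary $N\subset\mathbb N$ put

$$D(N)=\bigcup_{n\in N}\{s\in\Lambda_n\mid s\subset U(N\cap[1,n))\}.$$

Let $V$ be the completion of the finitely supported real functions on $\Lambda$ under the norm

$$\|v\|=\sup_N\sum_{s\in D(N)}|v_s|.$$

It is separable. Since $D(\{n\})=\Lambda_n$, the unit vectors $e_s$ have norm one, and so do the operators

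$$S_nv=\sum_{(\sigma,\sigma')\in\Lambda_n}v_{(\sigma,\sigma')}\,e_\sigma.$$

3° *Verification of* (S1). For $s\in\Lambda_n$, whether $s\in D(N)$ depends only on $N\cap[1,n]$. So the map $(N,H)\mapsto D(N)\cap H$ is continuous from $2^{\mathbb N}\times2^\Lambda$ to $2^\Lambda$, and its image $\mathcal D$ is compact. For finitely supported $v$, the function $\hat v(D)=\sum_{s\in D}v_s$ is continuous on $\mathcal D$, and

$$\|v\|/2\le\|\hat v\|_\infty\le\|v\|.$$

Thus $V$ embeds isomorphically in the space of continuous functions on $\mathcal D$.

Suppose that a point $\xi\in\Omega$ lies in infinitely many cylinders of $D(N)$. Then $N=\{n_1<n_2<\cdots\}$ is infinite, and $\xi\in U(\{n_1,\dots,n_k\})$ for infinitely many $k$. For these $k$, choose $\alpha^k$ such that $\alpha_i^k\le n_i$ for $i\le k$ and $\pi(\alpha^k)$ lies in the same level-$k$ cylinder as $\xi$. A diagonal subsequence of $\{\alpha^k\}$ converges to some $\alpha$. Then $\xi=\pi(\alpha)\notin P$.

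Given $c\in C$, use (6) to choose $d$ with $(c,d)\in P$, and put $v_n^c=e_{(c|n,\,d|n)}$. By the last paragraph, $\hat v_n^c\to0$ pointwise on $\mathcal D$. The sequence is bounded, so it is weakly null. The identities in (S1) hold by definition.

4° *Verification of* (S2). Suppose that (S2) fails. Then there are a weakly compact $K$, a number $\delta>0$, an infinite $N_0\subset\mathbb N$, and points $v^n\in K$ with $o_n(S_nv^n)\ge\delta$ for $n\in N_0$.

For $n\in N_0$ and $s\in\Lambda_n$, choose $0\le a_s\le|v_s^n|$ so that

$$\sum_{\sigma'\in L_n}a_{(\sigma,\sigma')}=\min\{|(S_nv^n)_\sigma|,2^{-n}\}\quad\text{for every }\sigma\in L_n.$$

Let $\rho_n$ be the measure on $\Omega$ which spreads the mass $a_s$ over each $s\in\Lambda_n$ in proportion to $\lambda\otimes\lambda$. Its total mass lies in $[\delta,1]$, and its first marginal is at most $\lambda$. After shrinking $N_0$, the $\rho_n$ converge weak* to a measure $\rho$ with the same two properties.

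By (6), $\rho$ vanishes on the compact subsets of $P$. Since $P$ is $\rho$-measurable, $\rho(P)=0$. So $\rho(\pi(\mathbb N^{\mathbb N}))\ge\delta$. By continuity from below, we can choose $b_1,b_2,\dots$ successively so that

$$\rho\big(\pi(\{\alpha\mid\alpha_i\le b_i\text{ for }i\le k\})\big)>\delta/2\quad\text{for all }k.$$

Next choose $n_1<n_2<\cdots$ in $N_0$ with

$$n_k\ge b_k,\qquad\rho_{n_k}\big(U(\{n_1,\dots,n_{k-1}\})\big)>\delta/2.$$

This is possible because $U(\{n_1,\dots,n_{k-1}\})$ is clopen and has $\rho$-measure greater than $\delta/2$. This set is also a union of cylinders of level $n_k$. So, for $N=\{n_1,n_2,\dots\}$,

$$\sum_{s\in D(N)\cap\Lambda_{n_k}}|v_s^{n_k}|>\delta/2\quad\text{for all }k.$$

The bounded restriction operator $V\to\ell^1(D(N))$ therefore maps $K$ onto a set which is not norm compact. This contradicts Schur's theorem. □

*Proof of Theorem 4.* Part (a) follows from Lemmas 4 and 5. We prove (b).

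(i)⇒(ii). Let $f_n,\psi,b$ be as in Lemma 1, with $\beta$ in place of $\gamma$. Change them on a null set so that they are Borel and finite, the $f_n$ are separably valued, and the hypotheses hold for every $t$. By Fact 4, the values of the $f_n$ lie in the separable range of a norm-one projection. On subsets of this range, $\beta$ is the same whether it is computed there or in $X$. So we may assume that $X$ is separable.

Fix $\varepsilon>0$. Let $P$ be the set of pairs $(t,(y_n))\in[0,T]\times X^{\mathbb N}$ such that

$$\|y_n-f_n(t)\|\le b(t)+\varepsilon\ \text{ for all }n,\qquad\gamma\{y_n\}=0.$$

By the definition of $\beta$, the set $P$ projects onto $[0,T]$.

The first condition is Borel. Given the first, the second fails exactly when there are $(n_i)\in\mathbb N^{\mathbb N}$ and a sequence $(x'_m)$ in the dual unit ball for which the two iterated limits of $\langle x'_m,y_{n_i}\rangle$ exist and differ. The dual ball is weak* compact and metrizable. So this is the projection of a Borel condition along a Polish space, and $P$ is coanalytic.

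By Fact 5 (b), $P$ contains the coanalytic graph of a map $g=(g_n):[0,T]\to X^{\mathbb N}$. The inverse images under $g$ of a Borel set and of its complement are both $\mathbf\Sigma^1_2$. By (M), the $g_n$ are therefore measurable. They are dominated by $\psi+b+\varepsilon$.

Lemma 1 for $\gamma$ now shows that $\{\int g_n\}$ is relatively weakly compact. Since

$$\Big\|\int f_n-\int g_n\Big\|\le\int b+\varepsilon T,$$

we obtain $\beta\{\int f_n\}\le\int b+\varepsilon T$. Let $\varepsilon\to0$.

(ii)⇒(iii). The proofs of Theorems 1–3 and Lemmas 2–3 use only two things about $\gamma$: Lemma 1, and the properties in Fact 1 which $\beta$ shares.

(iii)⇒(iv). A separable space is weakly compactly generated. A singular field satisfies Assumptions 1–4, and Assumption 5 for $\beta$ with $\omega_R(t,r)=r$. So it would contradict the $\beta$-version of Theorem 2 (i).

(iv)⇒(i). If (M) fails, Lemmas 6 and 4 give a singular field on a separable space. □

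**Remark.** By Theorem 4 (b), the integral inequality of [17] cannot be extended in ZFC from strongly weakly compactly generated spaces to all weakly compactly generated spaces, if ZFC is consistent.

A singular field satisfies $(K_\beta)$, and by Theorem 2 it cannot satisfy $(K_\gamma)$. The opposite situation also occurs.

**Example.** Take $T=1$, and keep the notation of Lemma 4, with $V$ from Lemma 5. The function

$$\kappa=\sum_{n\ge1}h(\min\{\tau_1,\dots,\tau_n\})$$

is finite and weakly continuous on $Y$, for the same reason as $\nu$. On the $\ell^1$-sum $Y\oplus X$ define

$$g(y,x)=\big(0,(g_j(y))_{j\ge1}\big),\qquad g_j(y)=2^{-j/2}\big(z(1+\kappa(2^jy)),0\big)\in E_{\varepsilon_j}.$$

This autonomous field is bounded and weak-to-strong continuous.

Let $B$ be bounded. If $\kappa(2^jy)$ is bounded on $B$, then $g_j(B)$ is relatively compact. Otherwise $B$ contains points $(y^k,x^k)$ with $\tau_n(y^k)>2^{-j-3}$ for $n\le k$. Since $\|\tau_n\|=1$ and $\tau_n\to0$ pointwise, this forces $\gamma(B)\ge2^{-j-3}$. In either case, (3), Lemma 1 and $\gamma\le2\beta$ give $\gamma(g_j(B))\le2\varepsilon_j=2^{-j-4}$. The series of components converges uniformly, so

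$$\gamma(g(B))\le\sum_{j:\ 2^{-j-3}\le\gamma(B)}2^{-j-4}\le\gamma(B).$$

Thus $g$ satisfies Assumptions 1–5.

Now fix $c\in C$ and $0<r<1$, and put $B_r=\{(re_{c|n},0)\mid n\ge1\}$. By Schur's theorem, $\beta(B_r)=r$. Choose $j$ with $2^{-j}\le r<2^{1-j}$. Then $\kappa(2^jre_{c|n})=n$, so (4) and (5) give

$$\beta(g(B_r))\ge2^{-j/2}/8\ge\sqrt r/12.$$

Any $\omega$ for which $(K_\beta)$ holds therefore admits $m(t)=(t/24)^2$ as a solution of $\dot m\le\omega(t,m)$. So it is not a Kamke function.

## Appendix: Weak Non-compactness and Projective Sets

**FACT 1** ([2], [8]). Let $\mu$ be $\beta$ or $\gamma$. On bounded sets, $\mu$ is monotone, and

$$\mu(cB)=|c|\mu(B),\qquad\mu(B_1+B_2)\le\mu(B_1)+\mu(B_2),\qquad\mu(B)\le2\sup_{x\in B}\|x\|.$$

Moreover, $\mu(B)=0$ exactly when $B$ is relatively weakly compact. The two measures satisfy $\gamma\le2\beta$.

**FACT 2** (the quantitative Krein theorem, [10], [16]). For every bounded $B$, we have $\gamma(\operatorname{co}B)=\gamma(B)$.

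**FACT 3** (Ülger [24], Diestel–Ruess–Schachermayer [9]). Let $\{f_n\}\subset L^1([0,T],X)$ be dominated by an integrable function. If $\{f_n(t)\}$ is relatively weakly compact for a.e. $t$, then $\{f_n\}$ is relatively weakly compact in $L^1([0,T],X)$.

A Banach space is **weakly compactly generated** if it is the closed linear span of a weakly compact set.

**FACT 4** (Amir–Lindenstrauss [1]). In such a space, every separable subspace lies in the separable range of a norm-one linear projection.

A subset of a Polish space $Z$ is **analytic** if it is empty or a continuous image of $\mathbb N^{\mathbb N}$. It is **coanalytic** if its complement is analytic. It is $\mathbf\Sigma^1_2$ if it is the projection of a coanalytic subset of $Z\times Z'$ with $Z'$ Polish; any fixed uncountable $Z'$ may be used. It is $\mathbf\Delta^1_2$ if both it and its complement are $\mathbf\Sigma^1_2$. These classes contain the Borel sets and are stable under finite unions, finite intersections and Borel isomorphisms.

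**FACT 5** (Kechris [15]).

(a) Analytic and coanalytic sets are measurable for every finite Borel measure.

(b) (Kondô) A coanalytic subset of a product of two Polish spaces contains a coanalytic graph with the same first projection.

(c) Every standard Borel space with a non-atomic probability is carried onto $(C,\lambda)$ by a measure-preserving Borel isomorphism.

**FACT 6** (Gödel; Martin–Solovay; see Jech [14], Chapters 25–26). The statement (M) is false under the axiom of constructibility. It is true under Martin's axiom together with the negation of the continuum hypothesis. Hence (M) is independent of ZFC, if ZFC is consistent.
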